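# The Regularization Path of Strongly-Local Flow-Based Cut Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow-based cut improvement methods such as SimpleLocal depend on a locality parameter $\varepsilon$, which acts as an $\ell_1$ penalty and is usually set by trial and error. We ask how many different answers this parameter can produce. For an unweighted graph and a seed set of volume $\nu$, we show that the worst-case number of sets needed to solve the problem for all $\varepsilon\ge\varepsilon_0$ has order $\min\{\nu\varepsilon_0^{-1/3},\nu^2\}$. Our bounds match up to a constant, except in a polylogarithmic window of $1/\varepsilon_0$, where they match up to $\log^3\nu$. In particular, the full regularization path has $\Theta(\nu^2)$ pieces in the worst case, however large the graph is. Unlike the path of $\ell_1$-regularized PageRank, it can be far from nested: on a simple $n$-vertex graph it can pass through $\Theta(n^2)$ sets, indexed by Farey fractions. Nevertheless, all of its sets for $\varepsilon\ge\varepsilon_0$ can be found by exploring volume $O(\nu/\varepsilon_0)$, the same order as for a single run.

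## 1. Introduction and Related Work

A cut improvement method takes a seed set $R$ and looks for a set of small conductance near it. The SimpleLocal method of Veldt, Gleich and Mahoney (2016) has one parameter, which determines what "near" means. Its authors show that this parameter is an implicit $\ell_1$ penalty. They illustrate it with four outputs that grow as the penalty decreases, and they adjust it by hand in their MRI experiment.

An $\ell_1$ penalty has a regularization path. How many outputs are there in all? Are they nested? Can they all be found while exploring only a small part of the graph? In this paper we answer these questions, which to our knowledge have not been studied.

**Cut improvement.** The objective of SimpleLocal is due to Orecchia and Zhu (2014). One end of its path is the Improve objective of Andersen and Lang (2008), and the other is the MQI objective of Lang and Rao (2004). Fountoulakis et al. (2023) survey these methods. Veldt, Gleich and Wirth (2019) study how to learn the internal parameter $\alpha$ of the underlying cut problem, keeping the locality parameter fixed.

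**Regularization paths.** The Lasso path can have exponentially many pieces (Mairal and Yu, 2012). The closest result in local clustering is that of Ha, Fountoulakis and Mahoney (2021), who prove that the path of $\ell_1$-regularized PageRank is monotone: as the penalty decreases, a vertex that enters the support never leaves it.

**Parametric cuts.** With $\alpha$ fixed, the minimum cuts can be chosen nested in the locality parameter (Gallo, Grigoriadis and Tarjan, 1989). But SimpleLocal re-optimizes $\alpha$. Along its path the source capacities and the sink capacities both increase, so the nesting theorem does not apply. General parametric cut problems can have exponentially many solutions (Carstensen, 1983), as can monotone problems with two parameters (Allman, Lo and McCormick, 2022). Those examples use very large, freely chosen capacities. Here the edges have unit capacity, the terminal capacities are tied to degrees, and the relevant measure of size is the volume of the seed set.

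**Summary of Contributions.** Our main result determines the worst-case length of the path in terms of the seed volume and the locality parameter (Theorem 1). The upper bound is a short lattice argument (Theorem 2). We then show that the whole path is strongly local (Theorem 3).

Most of the work is in the lower bounds. An explicit graph has $\Theta(n^2)$ pieces while the parameter varies by less than a factor of two (Theorem 4). A second construction attains the cube-root dependence (Theorem 5). It rests on a rounding lemma for supermodular arrays that has one-sided error and is exact at prescribed entries.

## 2. Preliminaries and Notation

Let $G=(V,E)$ be connected, simple and unweighted, with $n$ vertices and $m$ edges. We write $d_v$ for the degree of $v$, $\operatorname{vol}(S)=\sum_{v\in S}d_v$, and $\partial S$ for the number of edges leaving $S$. The seed set $R\neq\emptyset$ has volume $\nu\le\operatorname{vol}(\bar R)$. Put
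$$f(R)=\nu/\operatorname{vol}(\bar R),\qquad a(S)=\operatorname{vol}(S\cap R),\qquad b(S)=\operatorname{vol}(S\setminus R).$$

For $\varepsilon=f(R)+\delta$ with $\delta\ge0$, the objective of SimpleLocal is
$$\alpha^*(\varepsilon)=\min\Big\{\frac{\partial S}{a(S)-\varepsilon b(S)}\ :\ a(S)>\varepsilon b(S)\Big\}.\tag{1}$$
We call the exact minimizers *optimal at* $\varepsilon$. Our results concern these sets and do not depend on the solver. The sets $\emptyset$ and $V$ are infeasible and $R$ is feasible, so $1/\nu\le\alpha^*\le\partial R/\nu\le1$.

Define the submodular function
$$F_{\alpha,\mu}(S)=\partial S-\alpha\, a(S)+\mu\, b(S).$$
The *modified augmented graph* joins a source to each $v\in R$ with capacity $\alpha d_v$, and joins each $v\notin R$ to a sink with capacity $\alpha\varepsilon d_v$. Its cut with source side $S$ has capacity $\alpha\nu+F_{\alpha,\alpha\varepsilon}(S)$. The following is immediate from (1).

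**Optimality test.** For $\alpha>0$, we have $\alpha=\alpha^*(\varepsilon)$ exactly when $F_{\alpha,\alpha\varepsilon}$ is nonnegative and vanishes on some $S$ with $\partial S>0$. Those $S$ are the optimal sets.

The function
$$\psi(\varepsilon)=\frac1{\alpha^*(\varepsilon)}=\max_{\emptyset\ne S\ne V}\frac{a(S)-\varepsilon b(S)}{\partial S}$$
is convex and piecewise linear. Let $K(G,R,\varepsilon_0)$ be its number of pieces on $[\max\{\varepsilon_0,f(R)\},\infty)$. Equivalently, $K$ is the size of the shortest list that contains an optimal set for every parameter in this range. Any exact solver therefore returns at least $K$ different sets, however it breaks ties. The choice $\varepsilon_0=0$ gives the full path.

## 3. The Length of the Path

Let $K^*(\nu,\varepsilon_0)$ be the maximum of $K(G,R,\varepsilon_0)$ over all graphs and all seed sets of volume at most $\nu$. Logarithms are to base two.

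**Theorem 1.** *Let $\nu$ be sufficiently large, let $0\le\varepsilon_0\le1/2$, and put $\kappa=\min\{\nu\varepsilon_0^{-1/3},\nu^2\}$. Then*
$$\Omega(\kappa/\log^3\nu)\ \le\ K^*(\nu,\varepsilon_0)\ \le\ 14\kappa .$$
*Moreover, $K^*=\Theta(\kappa)$ whenever $\varepsilon_0\le1/(2400\log^9\nu)$, and whenever $\varepsilon_0$ is bounded below by a positive constant.*

We prove the lower bounds in Section 5. The upper bound follows from a sharper statement, whose proof adapts the classical way of counting lattice points on convex curves (Jarník, 1926).

**Theorem 2.** *Let $0\le\varepsilon_0\le1$ and $\beta=\min\{\nu/\varepsilon_0,\operatorname{vol}(\bar R)\}$. Then*
$$K(G,R,\varepsilon_0)\le\min\{\,14(\partial R\cdot\nu\cdot\beta)^{1/3},\ \partial R\cdot\nu\,\}.$$
*In particular, $K\le14m$.*

*Proof.* Choose an optimal set $S_i$ at an interior point of each piece, and let $z_i=(\partial S_i,a(S_i),b(S_i))$. We have $\partial S_i\le\alpha^*\nu\le\partial R$, $a(S_i)\le\nu$ and $b(S_i)\le\beta$.

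Two distinct lines with the same intercept do not cross at a positive $\varepsilon$. Hence the ratios $a(S_i)/\partial S_i$ are distinct, and $K\le\partial R\cdot\nu$.

For the other bound we may assume $K\ge3$. The optimality test gives, for each $i$, a linear functional that vanishes at $z_i$ and is positive at every other $z_j$. Divide the three coordinates by $\partial R$, $\nu$ and $\beta$. Then divide each vector by its coordinate sum, which is at most 3, and drop the last coordinate. The resulting $K$ points are the vertices of a convex polygon inside the triangle $\{x,y\ge0,\ x+y\le1\}$.

Let $e_i$ be its side lengths and $\vartheta_i$ the exterior angle between sides $i$ and $i+1$. Then $\sum e_i<4$ and $\sum\vartheta_i=2\pi$. Any three of the $z_i$ have a nonzero integer determinant. Computing twice the area spanned by three consecutive vertices therefore gives
$$e_ie_{i+1}\vartheta_i\ge e_ie_{i+1}\sin\vartheta_i\ge(27\,\partial R\,\nu\beta)^{-1}.$$
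By Hölder's inequality, $\sum_i(e_ie_{i+1}\vartheta_i)^{1/3}\le(32\pi)^{1/3}$. The bound follows because $3(32\pi)^{1/3}<14$. Finally, $\partial R\le m$ and $\nu\operatorname{vol}(\bar R)\le m^2$. ∎

## 4. LocalPath Algorithm

Since the optimal sets need not be nested, a run at the smallest parameter is not guaranteed to find a region that contains them all. We obtain such a region from the 3StageFlow procedure of Veldt et al. (2016), by keeping one flow while the edge capacities double. As in that procedure, any maximum flow solver can be used.

For $C\subseteq\bar R$, the *local graph* consists of the edges incident to $R\cup C$, together with the terminal edges of their endpoints.

> **Algorithm 1: LocalPath**
>
> **Input:** $G$, $R$, and $\varepsilon_0$ with $f(R)\le\varepsilon_0\le1$.
>
> 1. Give the source edges capacity $d_v$ and the sink edges capacity $\varepsilon_0d_v/3$. Start with the zero flow and $C=\emptyset$.
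> 2. For $j=-1,0,\dots,\lceil\log\nu\rceil$, give the edges of $G$ capacity $2^j$, and repeat the following until $C$ does not change:
>    - Augment the current flow to a maximum flow of the local graph, using no residual arc that leaves the sink.
>    - Add to $C$ every vertex whose sink edge is saturated.
> 3. Compute the pieces of $\psi$ using only subsets of $R\cup C$.

**Theorem 3.** *LocalPath reads only edges incident to $R\cup C$, and $\operatorname{vol}(C)\le3\nu/\varepsilon_0$. Every set that is optimal at any $\varepsilon\ge\varepsilon_0$ is contained in $R\cup C$.*

*Proof.* Saturated sink edges stay saturated, and the total flow is at most $\nu$. This bounds $\operatorname{vol}(C)$.

At the end of stage $j$, let $T_j$ be the set of vertices reachable from the source in the local residual graph. Its non-seed vertices have saturated sink edges, so $T_j\subseteq R\cup C$. All edges at $T_j$ are therefore local, and $T_j$ is a minimum cut of the whole network. (This is the argument of Veldt et al., 2016, Theorem 2.) After rescaling, $T_j$ minimizes $F'=F_{\alpha',\alpha'\varepsilon_0/3}$ with $\alpha'=2^{-j}$.

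Let $S$ be optimal at $\varepsilon\ge\varepsilon_0$, and put $\alpha=\alpha^*(\varepsilon)$ and $F=F_{\alpha,\alpha\varepsilon}$. Choose the stage with $\alpha<\alpha'\le2\alpha$. Then $\alpha'\varepsilon_0/3<\alpha\varepsilon$, so every vertex has a strictly smaller coefficient in $F'$ than in $F$. If $S\not\subseteq T_j$, submodularity gives
$$0\le F'(S\cup T_j)-F'(T_j)\le F'(S)-F'(S\cap T_j)<F(S)-F(S\cap T_j)\le0,$$
a contradiction. ∎

Since $\psi$ is constant for $\varepsilon\ge\nu$, step 3 concerns a bounded interval. The line-intersection method of Eisner and Severance (1976) finds all the pieces by solving (1) $O(K)$ times on the explored region. By Theorem 2, this is $O(\nu\varepsilon_0^{-1/3})$ solves.

## 5. Graphs with Long Paths

### 5.1 A Path That Follows the Farey Fractions

**Theorem 4.** *For every $L\ge1$ there is a graph with $n=24L$ and $m=32L^2$, and a seed set of volume $8L^2$, such that $\psi$ has $\Omega(L^2)$ pieces on $(1/2,1)$.*

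*Proof.* Consider the wedge
$$\mathcal W=\{(\xi,\tau):0\le\xi\le2L,\ \xi\le\tau\le2\xi\}.$$
Let $\lambda_{ij}$ be its area inside the cell $[i-1,i]\times[j-1,j]$. This is a multiple of $1/4$.

Take blocks $U_i=\{u_{i,h}:h\in\mathbb Z_4\}$ for $1\le i\le2L$ and $W_j=\{w_{j,h}:h\in\mathbb Z_4\}$ for $1\le j\le4L$. Join $u_{i,h}$ to $w_{j,h+g}$ for $0\le g<4\lambda_{ij}$. The degree of a vertex is then four times the area of the wedge in its strip, which is vertical for $U_i$ and horizontal for $W_j$.

The edges with $g=0$ connect all vertices with the same $h$, and the cell $(2,2)$ links consecutive values of $h$. So the graph is connected. Let $R=U_1\cup\dots\cup U_L$. The sizes are as stated, and $f(R)=1/7$.

For $r\in(5/6,1)$, set $\alpha=3-2/r$ and $\mu=4r-3$. Then $\varepsilon(r)=\mu/\alpha$ lies in $(1/2,1)$. If $e(S)$ counts the edges inside $S$, then
$$\tfrac12F_{\alpha,\mu}(S)=(1/r-1)\,a(S)+(2r-1)\,b(S)-e(S).\tag{2}$$

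We show that (2) is nonnegative using a fractional orientation, the usual certificate in densest subgraph problems (Charikar, 2000). Give a point of $\mathcal W$ with $\tau\le2L$ to its vertical strip if $\tau\le\xi/r$, and to its horizontal strip otherwise. Share points with $\tau>2L$ equally. Split each edge between its endpoints in the same proportion as its cell. The fraction of each section of the wedge that goes to its own strip is as follows.

| Section | Fraction received |
|---|---|
| vertical, $\xi\le L$ | $1/r-1$ |
| vertical, $\xi>L$ | at most $(1/r-1)+\frac12(2-1/r)=\frac1{2r}<2r-1$ |
| horizontal, $\tau\le2L$ | $2r-1$ |
| horizontal, $\tau>2L$ | $\frac12<2r-1$ |

Thus a seed receives $(1/r-1)d_v$ and any other vertex receives at most $(2r-1)d_v$. Summing over $S$ shows that (2) is nonnegative.

Now let $r=x/y$ for positive integers $x,y\le L$, and take $S=\bigcup_{i\le x}U_i\cup\bigcup_{j\le y}W_j$. Then
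$$a(S)=8x^2,\qquad b(S)=4y^2,\qquad e(S)=16xy-8x^2-4y^2,$$
so (2) vanishes. By the optimality test, $\alpha=\alpha^*(\varepsilon(r))$ at every such fraction.

Suppose a set $S$ is optimal at $\varepsilon(r_0)$ for one of these fractions $r_0$. As a function of $r$, (2) is nonnegative and vanishes at $r_0$. Its derivative vanishes there too, so $a(S)=2r_0^2\,b(S)$. Since $a(S)>0$, no set serves two different fractions. There are $\Omega(L^2)$ fractions in $(5/6,1)$ with denominator at most $L$. ∎

**Remark.** A nested family has at most $n+1$ members. In this graph, for any exact solver, some vertex enters and leaves the output $\Omega(n)$ times. By Theorem 2, the count $\Theta(m)=\Theta(n^2)$ is the largest possible.

### 5.2 Supermodular Arrays with Many Extreme Entries

For small $\varepsilon_0$, we choose lattice points close to a convex cone and then realize them as vectors $(\partial S,a(S),b(S))$. The obstacle is that cut functions are submodular, and entrywise rounding does not preserve this property.

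Let $N=2^\ell$ with $\ell\ge1$, and let $\Gamma=\{0,\dots,N\}^2$. For a function $M$ on $\Gamma$ and $1\le i,j\le N$, put
$$\square M(i,j)=M(i,j)-M(i-1,j)-M(i,j-1)+M(i-1,j-1).$$

**Lemma 1.** *For every $\rho\ge1/(8N)$ there is a symmetric set $Z\subset\mathbb Z^2\setminus\{0\}$ of size $O(\ell^6/\rho)$ with the following property. Suppose $\square M\ge\rho$. Let $\Pi\subseteq\Gamma$ consist of points with odd first coordinate, no two of which differ by an element of $Z$. Then there is an integer function $P$ on $\Gamma$ with*
$$\square P\ge0,\qquad M-O(\ell^5)\le P\le M,\qquad P=\lfloor M\rfloor\ \text{ on }\Pi.$$

(The proof is in the appendix.) From now on we write $X=N+x$ and $Y=N+y$ for $(x,y)\in\Gamma$.

**Lemma 2.** *Let $\ell$ be sufficiently large, and let $Q$ be an integer with $\ell^9\le Q\le N^3$. There is an integer function $P$ on $\Gamma$ such that:*

1. *$\square P\ge0$, $\ 0\le P(0,0)\le2QN$, and adjacent entries differ by at most $3Q$.*
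2. *On $[Q/3,Q]$, the function $p(q)=\max_{(x,y)\in\Gamma}\,(P(x,y)-qY)/X$ satisfies $|p|\le2Q$ and has $\Omega(NQ^{1/3})$ linear pieces.*

*Proof.* Choose $\theta_1,\theta_2$ independently and uniformly in $[0,1]$, and put
$$M(x,y)=Q\sqrt{XY}+\theta_1X+\theta_2Y.$$
Then $\square M\ge\rho:=Q/(8N)$. Let $Z$ be given by Lemma 1. For a small absolute constant $c\in(0,1)$, set
$$\eta=cQ^{1/3}/N\le1,\qquad\gamma=25\sqrt{\eta/(NQ)}.$$

Call a point of $\Gamma$ a *candidate* if $X$ is odd and $\gcd(X,Y)=1$. There are $\Omega(N^2)$ candidates, and their ratios $Y/X$ are at least $1/(4N^2)$ apart. Two distinct candidates *conflict* if their difference is in $Z$ or their ratios differ by less than $\gamma$. Each candidate has at most $|Z|+8\gamma N^2$ conflicts. Since $Q\ge\ell^9$, we can choose $c$ so that
$$\eta\,(|Z|+8\gamma N^2)=O(c\,\ell^6Q^{-2/3})+200c^{3/2}\le\tfrac12 .$$

Call a candidate *close* if the fractional part of $M$ there is less than $\eta$. A nonsingular integer matrix preserves the uniform measure on the torus. So these events have probability $\eta$ and are pairwise independent.

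Let $\Pi$ be the set of close candidates that conflict with no close candidate. Each candidate belongs to $\Pi$ with probability at least $\eta/2$. Fix $\theta_1,\theta_2$ so that $|\Pi|=\Omega(\eta N^2)=\Omega(NQ^{1/3})$, and take $P$ from Lemma 1. For large $\ell$ we have $0\le M-P\le Q$. Adjacent entries of $M$ differ by at most $2Q$, and the first assertion follows.

For $q\in[Q/3,Q]$, the inequality $P\le M$ gives
$$p(q)\le\bar p(q):=\max_{r>0}\big(Q\sqrt r+\theta_1+(\theta_2-q)r\big)=\theta_1+\frac{Q^2}{4(q-\theta_2)}\le2Q.$$
Also $p(q)\ge-Q$, because $P(0,0)\ge0$. On this interval $\bar p''\ge1/(2Q)$.

For a point of $\Pi$ with ratio $r\in[1/2,2]$, let $q_r=\theta_2+Q/(2\sqrt r)\in[Q/3,Q]$. The maximum defining $\bar p(q_r)$ is attained at $r$, so $\bar p(q_r)-p(q_r)\le\eta/N$. The numbers $q_r$ are at least $Q\gamma/12$ apart. If one piece of $p$ contained three of them, strong convexity of $\bar p-p$ on that piece would give, at the middle one,
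$$0\le\bar p-p\le\frac\eta N-\frac1{4Q}\Big(\frac{Q\gamma}{12}\Big)^2=\frac\eta N\Big(1-\frac{625}{576}\Big)<0.$$
Hence $p$ has at least $|\Pi|/2$ pieces. ∎

### 5.3 From Arrays to Unweighted Graphs

Encoding a supermodular array by cuts on two chains of vertices is a known technique (Ishikawa, 2003; Schlesinger and Flach, 2006). It uses arcs of infinite capacity to keep the chains in order. We need unit edges and seed volume $O(N)$, so we store the array in vertex volumes instead. We enforce the order with jumps of length $2^k$, an idea familiar from monotonicity testing (Dodis et al., 1999).

**Lemma 3.** *Let $I\subseteq\{1,\dots,N\}$ and $D=|\{1,\dots,|I|\}\setminus I|$. At least $D/16$ pairs $(i,i+2^k)$, with $i\ge1$ and $0\le k<\ell$, satisfy $i\notin I$ and $i+2^k\in I$.*

(The proof is in the appendix.)

**Theorem 5.** *For $N$ and $Q$ as in Lemma 2, there is a graph with a seed set of volume $24N$ such that $K(G,R,1/(2400Q))=\Omega(NQ^{1/3})$.*

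*Proof.* Take $P$ from Lemma 2 and let $B=600Q$.

**Step 1. A directed multigraph.** Its vertices are $s_0$, $t_0$, the *heads* $u_1,\dots,u_N,v_1,\dots,v_N$, and a vertex $z_{ij}$ whenever $\square P(i,j)>0$. We add the following arc-disjoint paths from $s_0$ to $t_0$:

- For each $i$, a *line* through the $z_{ij}$ in order of increasing $j$, and then through $u_i$.
- For each $j$, a *line* through the $z_{ij}$ in order of increasing $i$, and then through $v_j$.
- For each $0\le k<\ell$ and each residue class modulo $2^k$, a *ladder* through the $u_i$ with $i$ in that class, in increasing order. We add the same ladders for the $v_j$.

These are $4N-2$ paths. We also add two arcs from $s_0$ to $t_0$, and four arcs from each $u_i$ to $t_0$. Write $d^+$ and $d^-$ for out-degree and in-degree, and assign numbers $a_w,b_w$ to the vertices $w\ne t_0$ as follows.

| $w$ | $d_w^+-d_w^-$ | $a_w$ | $b_w/8$ |
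|---|---|---|---|
| $s_0$ | $4N$ | $12N$ | $2BN-P(0,0)$ |
| $u_i$ | $4$ | $10$ | $B-P(i,N)+P(i-1,N)$ |
| $v_j$ | $0$ | $2$ | $B-P(N,j)+P(N,j-1)$ |
| $z_{ij}$ | $0$ | $0$ | $\square P(i,j)$ |

Each $k_w=(b_w-a_w-d_w^+-3d_w^-)/2$ is a nonnegative integer. For $z_{ij}$ this holds because $d^+=d^-=2$. For $s_0$ and the heads it follows from Lemma 2, since a head has in-degree $\ell+1\le Q$.

**Step 2. The graph.** Subdivide every arc once and forget the directions. Attach $a_w$ seed leaves and $k_w$ non-seed leaves to each $w\neq t_0$. Attach $120000NQ$ non-seed leaves to $t_0$. The result is simple and connected. The set $R$ of seed leaves has volume $24N$, and $f(R)\le1/(5000Q)$.

Let $T$ be a set of vertices of the multigraph with $t_0\notin T$. Let $\hat T$ consist of $T$, its leaves, and the midpoints of the arcs with both ends in $T$. If $\operatorname{in}(T)$ counts the arcs entering $T$, then
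$$\partial\hat T=2\operatorname{in}(T)+\sum_{w\in T}(d_w^+-d_w^-),\qquad a(\hat T)=\sum_{w\in T}a_w,\qquad b(\hat T)=\sum_{w\in T}b_w-2\operatorname{in}(T).$$
Therefore
$$F_{\alpha,\mu}(\hat T)=(2-2\mu)\operatorname{in}(T)+\sum_{w\in T}\omega_w,\qquad\omega_w=d_w^+-d_w^--\alpha a_w+\mu b_w.\tag{3}$$

Suppose $0<\alpha<1$ and $1/(5000Q)\le\mu\le1/2$. Then $F_{\alpha,\mu}$ is positive on every set that contains $t_0$. Once $T$ is fixed, it is best for each leaf to follow its neighbor, and for a midpoint to be included only when both its neighbors are. So the minimum of $F_{\alpha,\mu}$ is attained at some $\hat T$.

**Step 3. The intended sets.** For $(x,y)\in\Gamma$, let
$$T_{xy}=\{s_0\}\cup\{u_i:i\le x\}\cup\{v_j:j\le y\}\cup\{z_{ij}:i\le x\text{ or }j\le y\}.$$
This set meets every path in a prefix, so $\operatorname{in}(T_{xy})=0$. The sum of $\square P(i,j)$ over the pairs with $i\le x$ or $j\le y$ is
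$$P(x,N)-P(0,N)+P(N,y)-P(N,0)-P(x,y)+P(0,0).$$
It follows that
$$\partial\hat T_{xy}=4X,\qquad a(\hat T_{xy})=10X+2Y,\qquad b(\hat T_{xy})=8\big(B(X+Y)-P(x,y)\big).$$

For $q\in[Q/3,Q]$, write $p=p(q)$ and set
$$J=4B+p-5q,\qquad\alpha=\frac{2(B-q)}J,\qquad\mu=\frac1{2J},\qquad\varepsilon=\frac\mu\alpha=\frac1{4(B-q)}>\frac1{2400Q}.$$
Since $2393Q\le J\le2402Q$, the conditions of Step 2 hold, and $8\mu\le1/(500Q)$. These parameters satisfy
$$4-10\alpha+8\mu B=8\mu p,\qquad-2\alpha+8\mu B=8\mu q.\tag{4}$$
With $F=F_{\alpha,\mu}$, we obtain
$$F(\hat T_{xy})=8\mu\,\big(pX+qY-P(x,y)\big).$$
By the definition of $p$, this is always nonnegative, and it vanishes for some $(x,y)$.

**Step 4. No other set is better.** By (4) and Lemma 2, each head has $|\omega_w|\le8\mu\cdot5Q<1/50$. Each $z_{ij}$ has $\omega=8\mu\,\square P(i,j)\ge0$. Along one line these values telescope to at most $8\mu\cdot6Q<1/50$. In (3), each entering arc costs at least 1.

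If $s_0\notin T$, then the line of each head in $T$ contains an arc entering $T$. Hence $F(\hat T)\ge0$.

If $s_0\in T$, let $x$ and $y$ count the $u_i$ and the $v_j$ in $T$. Let $D$ be the number of heads in $T_{xy}\setminus T$, which equals the number of heads in $T\setminus T_{xy}$. Let $e$ count the arcs of lines that enter $T$. By Lemma 3, applied to each family of heads, at least $D/16$ arcs of ladders enter $T$.

Every $z_{ij}\in T_{xy}\setminus T$ lies on the line of a head in $T_{xy}$. Either that head is missing from $T$, or the line has an arc entering $T$. So these vertices lie on at most $D+e$ lines. By (3),
$$F(\hat T)-F(\hat T_{xy})\ge e+\frac D{16}-\frac{2D+(D+e)}{50}\ge0.$$

Thus $F\ge0$, and the optimality test gives $\alpha=\alpha^*(\varepsilon)$. Equivalently,
$$p(q)=2(B-q)\,\psi\Big(\frac1{4(B-q)}\Big)-4B+5q.$$
Wherever $\psi$ is affine in $\varepsilon$, this expression is affine in $q$. So $\psi$ has at least as many pieces as $p$, and Lemma 2 completes the proof. ∎

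### 5.4 Proof of Theorem 1

The upper bound follows from Theorem 2 and $\partial R\le\nu$.

Suppose $\varepsilon_0\le1/(2400\log^9\nu)$. Let $N$ be the largest power of two with $24N\le\nu$. Put $Q=\min\{\lfloor1/(2400\varepsilon_0)\rfloor,N^3\}$, with $Q=N^3$ if $\varepsilon_0=0$. Theorem 5 applies and gives $K^*=\Omega(\kappa)$.

For every $\varepsilon_0\le1/2$, Theorem 4 gives $K^*=\Omega(\nu)$. This is $\Omega(\kappa)$ when $\varepsilon_0$ is bounded below by a constant, and it is $\Omega(\kappa/\log^3\nu)$ throughout the remaining range. ∎

## 6. Conclusions and Discussion

The $\ell_1$ penalty in SimpleLocal confines the entire path to a small region, but it does not order the sets within that region. This separates the flow-based method from $\ell_1$-regularized PageRank. A search over $\varepsilon$ cannot assume that an excluded vertex stays excluded as the penalty grows. Exhaustive tuning is nevertheless a strongly-local computation, and the number of solves made by LocalPath is proportional to the number of sets it must report.

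Our lower bounds are worst-case constructions, and we have not measured path lengths on real data. One gap also remains in the theory. When $1/\varepsilon_0$ tends to infinity more slowly than $\log^9\nu$, we know only that the worst case lies between $\Omega(\nu)$ and $O(\nu\varepsilon_0^{-1/3})$.

## A. Deferred Proofs

We use the theorem of Beck and Fiala (1981) in the following form. *Suppose each index belongs to at most $t$ members of a family of index sets. Then every real vector can be rounded, each entry to its floor or its ceiling, so that the sum over each member changes by at most $t$.*

### A.1 Proof of Lemma 1

If $\rho\ge1$, take $Z=\emptyset$ and $P=\lfloor M\rfloor$. Then $\square P$ is an integer greater than $\rho-2$, so it is nonnegative.

Assume now that $\rho<1$. The plan is to lower $M$ away from $\Pi$, round it, and then recompute the odd columns.

**Coarse rounding.** Let $H=(\ell+1)^4+2$. We claim that every $M'$ with $\square M'\ge0$ is within $H$ of an integer function $P'$ with $\square P'\ge0$. Write
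$$M'(x,y)=M'(x,0)+M'(0,y)-M'(0,0)+\sum_{i\le x,\ j\le y}\square M'(i,j).$$
Round the three boundary terms to nearest integers. Round $\square M'$ by the Beck–Fiala theorem, applied to the dyadic rectangles. Each entry lies in $(\ell+1)^2$ dyadic rectangles, and each summation range is a disjoint union of at most $(\ell+1)^2$ of them. This proves the claim.

**Lowering $M$.** Let $A=2^h$ be the least power of two with $h\ge0$ and $A\ge4H(h+1)/\rho$. Then $h=O(\ell)$ and $A=O(\ell^5/\rho)$. Put $w_k=2A/2^k\ge2$ for $0\le k\le h$. Let $Z$ consist of the nonzero integer points of
$$\bigcup_{k=0}^h\,[-3w_k,3w_k]\times[-3\cdot2^k,3\cdot2^k].$$
Then $|Z|=O(Ah)=O(\ell^6/\rho)$.

Let $\Lambda(z)=\min\{1,\max\{0,2-2|z|\}\}$, and define
$$\chi_k(x,y)=\sum_{(x_0,y_0)\in\Pi}\Lambda\Big(\frac{x-x_0}{w_k}\Big)\Lambda\Big(\frac{y-y_0}{2^k}\Big),\qquad\Phi=\sum_{k=0}^h(1-\chi_k).$$
By the choice of $Z$, at most one term of $\chi_k$ is nonzero on the corners of any unit cell. Hence $0\le\chi_k\le1$ and $|\square\chi_k|\le(2/w_k)(2/2^k)=2/A$.

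The function $M'=M-H-2H\Phi$ therefore has $\square M'\ge\rho-4H(h+1)/A\ge0$. Round it to $P'$ as above. The slack $g=M-P'$ satisfies
$$0\le2H\Phi\le g\le2H\Phi+2H=O(\ell^5).$$

We claim that for all $(x,y)\in\Pi$, all $\sigma=\pm1$ and all $y'$,
$$g(x+\sigma,y')+\rho|y'-y|\ge g(x+\sigma,y).\tag{5}$$
Since $w_k\ge2$, we have $\Phi(x+\sigma,y)=0$, so the right side is at most $2H$. The case $y'=y$ is trivial. If $|y'-y|\ge2A$, then $\rho|y'-y|\ge2H$.

In the remaining case, choose $k\le h$ with $2^k\le|y'-y|<2^{k+1}$. The term of $\chi_k$ centered at $(x,y)$ vanishes at $(x+\sigma,y')$. So does every other term, since otherwise its center would differ from $(x,y)$ by an element of $Z$. Hence $\Phi(x+\sigma,y')\ge1$ and $g(x+\sigma,y')\ge2H$. This proves (5).

**Recomputing the odd columns.** Put $P=P'$ for even $x$. For odd $x$, define
$$P(x,y)=\min_{0\le y'\le N}\Big(\lfloor M(x,y')\rfloor+\max_{\sigma=\pm1}\big[P'(x+\sigma,y)-P'(x+\sigma,y')\big]\Big).$$
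Taking $y'=y$ gives $P\le\lfloor M\rfloor$.

The difference $P'(x+1,y)-P'(x-1,y)$ is nondecreasing in $y$. So each term of the minimum, minus $P'(x-1,y)$, is nondecreasing in $y$. Likewise each term minus $P'(x+1,y)$ is nonincreasing in $y$. Both properties pass to the minimum, and together they say that $\square P\ge0$.

To bound a term from below, take $\sigma=1$ if $y'\le y$ and $\sigma=-1$ otherwise. From $\square M\ge\rho$ we get
$$M(x,y')+M(x+\sigma,y)-M(x+\sigma,y')\ge M(x,y)+\rho|y'-y|.$$
Since $P'=M-g$ is integral, the term indexed by $y'$ is at least
$$\big\lfloor M(x,y)+\rho|y'-y|+g(x+\sigma,y')-g(x+\sigma,y)\big\rfloor.$$
This is always at least $M(x,y)-O(\ell^5)$. On $\Pi$ it is at least $\lfloor M(x,y)\rfloor$, by (5). ∎

### A.2 Proof of Lemma 3

Assume $D\ge1$. An *inversion* of length $h\ge1$ is a pair $(i,i+h)$ in $\{1,\dots,N\}$ with $i\notin I$ and $i+h\in I$. Let $c(h)$ count them. By looking at the intermediate point, we see that $c(h+h')\le c(h)+c(h')$. Binary expansion then gives $c(h)\le\sum_{k<\ell}c(2^k)$ for $h<N$, and $c(h)=0$ for $h\ge N$. It therefore suffices to find $D^2/4$ inversions of length at most $4D$.

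There are $D$ members of $I$ greater than $|I|$, and $D$ non-members at most $|I|$. Call such a member *far* if it exceeds $|I|+2D$. Call such a non-member *far* if it is at most $|I|-2D$.

A far member has at least $D$ non-members among its $2D$ predecessors. A far non-member has at least $D$ members among its $2D$ successors. So if at least $D/2$ points of either kind are far, there are at least $D^2/2$ inversions of length at most $2D$. Otherwise, more than $D/2$ points of each kind are not far, and they form at least $D^2/4$ inversions of length at most $4D$. ∎
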